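# A Feasibility-Preserving Neural Network for Variational Inequalities That Are Monotone Only on the Feasible Set

Claude

*Autonomous unpublished manuscript*

**Abstract**—Projection neural networks that avoid projecting onto the feasible set of a variational inequality assume monotonicity on a larger set. This paper removes that assumption without adding neurons. We treat solvable problems with $n$ variables, bounds, linear equations and $m$ smooth concave inequality constraints, under the Slater condition. The mapping is locally Lipschitz and merely monotone on the feasible set. The proposed network has $m+n$ state variables, a locally Lipschitz right-hand side and no parameter to tune. Its only subproblem is one scalar equation. From every feasible start, the output stays feasible and converges to an exact solution, with an $O(t^{-1/5})$ gap bound. The output also converges to a solution from every infeasible start if the feasible set is bounded or the mapping is monotone on the equation set. In contrast, every fixed-weight projection network that encodes the optimality conditions in the usual way, whatever its size and depth, is unstable on some three-variable problem whose mapping is constant on the feasible set.

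**Index Terms**—Convergence, feasibility, instability, monotone variational inequality, neural network.

## I. INTRODUCTION

The problem studied here is to find $u^*\in C$ such that

$$(u-u^*)^TF(u^*)\ge 0\quad\forall u\in C,\qquad C=\{u\in\Omega\mid g(u)\ge0,\ Du=d\}.\tag{1}$$

Here $\Omega=\{u\in\mathbb R^n\mid l_i\le u_i\le h_i\}$ may have infinite bounds, $D\in\mathbb R^{p\times n}$ has rank $p<n$, and $g=(g_1,\dots,g_m)^T$. We write $\mathcal D=\{u\mid Du=d\}$. Convex programs, constrained games and traffic equilibria all take this form [2]. A neural network for (1) is a differential equation whose output tends to a solution. It is judged by its size, by the operations it needs, and by what it assumes about $F$.

Problem (1) involves only the values of $F$ on $C$, so the natural assumption is monotonicity on $C$. Networks built on the projection onto $C$ [3] can work with assumptions on $C$, but that projection is itself a convex program. Networks with multiplier neurons [4], [5] avoid it and impose their conditions on all of $\Omega$. The model in [6] imposes its condition on the projection of $\Omega$ onto $\mathcal D$.

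Gao and Liao [1] introduced a double projection network with only $m+n$ neurons, whose conditions are imposed on $\mathcal D$. For a general box they require either a convex potential, or cocoercivity together with a design parameter chosen from its modulus. They observe [1, Remark 2] that conditions on $\Omega$ and conditions on $\mathcal D$ are not comparable. This raises the question addressed here: can a continuous network of the same size work with monotonicity on $C$ alone?

Other approaches enforce feasibility at a price. Exact penalty networks for optimization [7] have discontinuous right-hand sides. The safe monotone flow of Allibhoy and Cortés [8] keeps $C$ invariant but solves a quadratic program at every instant. Its recursive version dispenses with that program and guarantees only approximate feasibility. The primal methods in [9] and [10] also solve quadratic programs. The game dynamics in [11] are continuous and feasible, but they are specific to products of simplices.

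Our results, under Assumptions 1)–4) below, are as follows.

1) We construct a network with $m+n$ neurons and a locally Lipschitz right-hand side. It evaluates $F$, $g$ and $g'$ at one point and solves one scalar equation. It uses no Lipschitz constant, cocoercivity modulus, penalty parameter or Slater point.
2) We prove that no constraint violation of the output ever increases. The output converges to an exact solution if it starts in $C$, if $C$ is bounded, or if $F$ is monotone on $\mathcal D$ (Theorem 1).
3) We prove that a change of architecture is needed. No projection network with fixed weights and the usual encoding of solutions (Definition 2) is stable under monotonicity on $C$ alone, regardless of its size and depth (Theorem 2).

Several ingredients come from earlier work. The state encoding is that of [1]. Our energy modifies the regularized gap function with linearized constraints [12], [13], and monotonicity enters through its derivative, as in [11] and [12]. The state-dependent regularization develops the adaptive anchor of Suh, Park and Ryu [14]. Bending a direction into the interior is the classical device of feasible direction methods [15], and our activation is a smoothed plus function in the spirit of [16]. Definition 2 is patterned on the model of splitting methods in [17].

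Throughout, $\|\cdot\|$ is the Euclidean norm and $P_\Omega$ is the projection onto $\Omega$. We write $a^+=\max\{a,0\}$ and $a^-=\max\{-a,0\}$, componentwise for vectors, and $g'=[\nabla g_1,\dots,\nabla g_m]$.

*Definition 1:* $F$ is monotone on a set $X$ if $(u-v)^T[F(u)-F(v)]\ge0$ for all $u,v\in X$.

*Assumptions:*

1) The solution set $C^*$ of (1) is nonempty.
2) Each $g_j$ is concave on $\mathcal D$ and has a locally Lipschitz gradient on an open set containing $\mathcal D$.
3) Some $\bar u\in\mathcal D$ satisfies $g(\bar u)>0$ and $l_i<\bar u_i<h_i$ for all $i$.
4) $F$ is locally Lipschitz on $\mathcal D$ and monotone on $C$.

Section II builds the network, Section III states the two theorems, Section IV gives examples, and Section V concludes. All proofs are in the Appendix.

## II. NEURAL NETWORK MODEL

Let $P=I-D^T(DD^T)^{-1}D$ and $s=D^T(DD^T)^{-1}d$. For a state $z=(x,\lambda)\in\mathbb R^n\times\mathbb R^m$, put

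$$u=Px+s,\qquad w=x-u,\qquad y=u-w-P[F(u)-g'(u)\lambda^+].$$

Then $u\in\mathcal D$ and $Pw=0$. Let $\mathcal K^*$ be the set of states satisfying

$$u=P_\Omega(y),\qquad \lambda=[\lambda-g(u)]^+.\tag{2}$$

By [1, Lemma 1], under Assumptions 2) and 3), $C^*=\{Px+s\mid z\in\mathcal K^*\}$.

List all inequality constraints as $c_j(u)\ge0$, $j=1,\dots,q$. The first $m$ functions are the $g_j$. The others are $u_i-l_i$ and $h_i-u_i$, one for each finite bound. Unless an argument is shown, $c_j$ and $\nabla c_j$ are evaluated at $u$. Violations are measured by

$$\nu(u)=\sum_{j=1}^q c_j^-,\qquad \hat\nu=\nu(u)+\sum_{j=1}^m\lambda_j^-.$$

We deform (2) by a scalar $\tau\in[0,1]$. Set

$$\gamma=1-\tau,\qquad \delta=\delta_0\tau^3,\qquad \delta_0=\min\Big\{\frac1{4q+4},\ \min_i\frac{h_i-l_i}{2}\Big\},$$

and use the activation

$$\varphi_\delta(a)=\tfrac12\Big[a-1+\sqrt{(a+1)^2+4\delta}\,\Big]^+ .$$

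Define multipliers $\mu_j\ge0$ and a direction $r$ by

$$\mu_j=\begin{cases}\gamma\lambda_j^+,& j\le m,\\ \varphi_\delta\big(-c_j^+-\nabla c_j^T(\gamma y-u)\big),& j>m,\end{cases}\qquad r=\gamma y-u+\sum_{j>m}\mu_j\nabla c_j .\tag{3}$$

For $\tau=0$ and $u\in\Omega$ we have $r=P_\Omega(y)-u$. A positive $\tau$ adds a leak toward the origin and smooths the projection.

The value of $\tau$ is read from the state. Let

$$S=\sum_{j=1}^q\mu_jc_j^+,\qquad B=\delta\sum_{j=1}^q\ln(1+\mu_j),\qquad H=1+\|u\|^2,$$

$$\Psi(z,\tau)=\tfrac12\|r\|^2+S+\gamma\hat\nu-B-\tfrac12\tau^2H.\tag{4}$$

*Lemma 1:* We have $\Psi(z,0)\ge0$, with equality exactly on $\mathcal K^*$. For $z\notin\mathcal K^*$, the equation $\Psi(z,\tau)=0$ has a unique root $\tau(z)\in(0,1)$. With $\tau(z)=0$ on $\mathcal K^*$, the function $\tau(\cdot)$ is continuous.

*Proof:* See the Appendix.

From now on, all quantities are evaluated at $\tau=\tau(z)$. Define

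$$a_j=c_j^++\nabla c_j^TPr\quad(1\le j\le q),\qquad b_j=a_j-\frac{\delta}{1+\mu_j}\quad(1\le j\le m),$$

$$a_0=\tau\|Pr\|^2+\tau^2u^TPr-\sum_{j=1}^q\mu_j\nabla c_j^TPr+\gamma\hat\nu-\frac{\tau^3}4,$$

and the gate

$$\kappa=\big[\min\{1,a_0,a_1,\dots,a_q\}\big]^+.$$

The proposed network is the following.

*State Equation:*

$$\frac{d}{dt}\begin{pmatrix}x\\ \lambda\end{pmatrix}=\rho\tau\begin{pmatrix}\kappa Pr+(I-P)r\\ (\lambda^+-b)^+-\lambda\end{pmatrix}\tag{5}$$

*Output Equation:*

$$u=Px+s\tag{6}$$

where $\rho>0$ only sets the unit of time.

The variables $w$ and $\lambda$ adjust the direction $r$ by descending $\Psi$. The output moves along $Pr$, and only while the gate is open. The tests $a_j>0$ protect the constraints, and the test $a_0>0$ makes $\tau$ decrease when the output is feasible.

*Lemma 2:* The right-hand side of (5) is locally Lipschitz on $\mathbb R^{n+m}$. Its equilibrium set is exactly $\mathcal K^*$.

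*Proof:* See the Appendix.

*Remark 1:* The root $\tau(z)$ can be found by bisection. Once $u$, $y$ and $g(u)$ are known, an evaluation of $\Psi$ costs $O(m+n)$ scalar operations. It needs no further use of $F$, $g$, $g'$ or $P$.

*Remark 2:* Without constraints, (5) is a time change of $\dot u=-F(u)-(\tau/\gamma)u$, where

$$\tau/\gamma=u^TF(u)+\sqrt{(u^TF(u))^2+\|F(u)\|^2}.$$

Replacing $H$ by $\|u\|^2$ would give the coefficient $-\|F\|^2/(2u^TF)$ of [14, Th. 7.1], whose trajectory starts at its anchor. The constant in $H$ removes the singularity and allows any start.

Table I compares the model with the closest continuous ones.

**TABLE I.** Comparison of related models

| Model | State variables | Subproblem at each instant | Constraints preserved |
|---|---|---|---|
| Projection network [3] | $n$ | projection onto $C$ | all |
| Safe monotone flow [8] | $n$ | quadratic program | all |
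| Recursive safe flow [8] | $n+p+q$ | none | approximately |
| Double projection [1] | $m+n$ | none | $Du=d$ |
| Network (5)–(6) | $m+n$ | one scalar equation | all |

## III. STABILITY ANALYSIS

### A. Convergence of the Proposed Network

Write $\Psi_\tau=\partial\Psi/\partial\tau$ and

$$\pi=-\min\{\lambda^+,b\},\qquad \eta=\|(I-P)r\|+\|\pi\|,$$

where the minimum is componentwise. Then (5) reads

$$\dot u=\rho\tau\kappa Pr,\qquad \dot w=\rho\tau(I-P)r,\qquad \dot\lambda=\rho\tau(\pi+\lambda^-).\tag{7}$$

The last estimate in the next lemma says that the network cannot jam. If the multipliers are nearly at rest, the gate is open.

*Lemma 3:* For each compact set of states there is a constant $K\ge1$ such that, at its points outside $\mathcal K^*$,

$$\gamma\ge1/K,\qquad \|r\|\le K\tau,\qquad S+\hat\nu\le K\tau^2,$$

$$\tau/2\le-\Psi_\tau\le K\tau,\qquad \tau^3\le K(\kappa+\eta).$$

*Proof:* See the Appendix.

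*Lemma 4:* Along a nonconstant trajectory of (5), each $c_j^-$ is nonincreasing. For almost every $t$,

$$-\Psi_\tau\dot\tau\le-\rho\tau\Big[\gamma\|(I-P)r\|^2+\gamma\sum_{j=1}^m\min\{|\pi_j|,\pi_j^2\}+\kappa^2+\frac{\kappa\tau^3}4-\kappa\gamma\ell\Big].\tag{8}$$

If $u(t)\in C$, then $\ell=0$. If $u(t)\notin C$, then $\ell=\nu(u)+L\|r\|^2$, where $L$ is a Lipschitz constant of $F$ on the output trajectory near time $t$, and

$$\dot\nu\le-\rho\tau\kappa^2.\tag{9}$$

*Proof:* See the Appendix.

**Theorem 1:** Let Assumptions 1)–4) hold. Take any $z^0\in\mathbb R^{n+m}$, with output $u^0$, and suppose that at least one of the following holds:

(a) $u^0\in C$; (b) $F$ is monotone on $\mathcal D$; (c) $C$ is bounded.

Then (5) has a unique trajectory from $z^0$. It is defined and bounded on $[0,\infty)$ and has the following properties.

1) No violation $c_j(u(t))^-$ increases. In particular, an output that is in $C$ stays in $C$.
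2) The output $u(t)$ converges to a solution of (1), and every limit point of $z(t)$ lies in $\mathcal K^*$.
3) For a constant $K$ depending on the problem and on $z^0$,
$$\nu(u(t))\le K\tau(t)^2,\qquad (u(t)-v)^TF(u(t))\le K\tau(t)(1+\|v\|)\quad\forall v\in C.$$
Moreover, $\tau(t)=O(t^{-1/5})$ if the output is feasible at some time, and $\tau(t)=O(t^{-1/14})$ in every case.

If $C^*$ is bounded, then the set $\mathcal K^*$ is compact and stable in the sense of Lyapunov. If in addition (b) or (c) holds, $\mathcal K^*$ is globally asymptotically stable.

*Proof:* See the Appendix.

*Remark 3:* In case (a), $F$ need only be defined and locally Lipschitz on $C$. The proof can use the extension $F\circ P_C$, and the trajectory never evaluates it outside $C$. In case (c), a locally Lipschitz mapping defined only on $\Omega$ can be supplied as $F\circ P_\Omega$. One network therefore serves both situations distinguished in [1, Remark 2].

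Case (b) includes the cocoercivity assumption of [1, Th. 1], because replacing $F$ by $PF$ changes neither (1) nor (5).

### B. Instability of Fixed-Weight Projection Networks

One might hope to obtain stability under Assumption 4) by adding neurons or layers to a conventional model. This fails already for $m=0$.

*Definition 2:* A *fixed-weight projection network* has state $(z_1,\dots,z_N)\in(\mathbb R^n)^N$ and computes finitely many signals in turn. Each signal is $P_\Omega$ or $F$ applied to a linear combination of $s$, the $z_i$ and earlier signals. Both kinds of signal occur. Each $\dot z_i$ is a linear combination of $s$, the state vectors and the signals. Every coefficient has the form $aI+bP$, with real $a,b$ independent of $\Omega$, $D$, $d$ and $F$.

The network is *exact* if there are constants $\alpha_j>0$ such that the following holds whenever $F$ is constant. Its equilibria correspond one-to-one to the pairs $(u,\xi)$ with

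$$u\in C,\qquad \xi\text{ in the normal cone of }\Omega\text{ at }u,\qquad P(F+\xi)=0.$$

At the equilibrium of $(u,\xi)$, every argument of $F$ is $u$, and the argument of the $j$th projection is $u+\alpha_j\xi$.

For example, the model [1, (12)],

$$\dot x=P_\Omega[2u-x-\alpha PF(u)]-u,\qquad u=Px+s,\tag{10}$$

is exact for every $\alpha>0$, with equilibria $x=u-\alpha(I-P)\xi$. The definition also permits extragradient steps, inertia and any number of auxiliary vectors.

Consider the following problems in $\mathbb R^3$:

$$\Omega=[0,2]^2\times[-1,1],\qquad \mathcal D=\{u\mid u_1-u_2=\theta u_3\},$$

$$F(u)=\big(1,\ 1,\ \varepsilon(\theta u_3-|u_1|+|u_2|)\big)^T.\tag{11}$$

The center of the cube is feasible, and $F=(1,1,0)^T$ on $C$. For $\theta\ne0$, the only solution is $u^*=0$, and its only multiplier is $\xi^*=-(1,1,0)^T$.

**Theorem 2:** For every exact fixed-weight projection network and every $L>0$, there are $\theta\in(0,1]$ and $\varepsilon$ such that $F$ in (11) is $L$-Lipschitz on $\mathbb R^3$ and the equilibrium encoding $(u^*,\xi^*)$ is not stable in the sense of Lyapunov.

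*Proof:* See the Appendix.

*Remark 4:* The weights in Theorem 2 may be chosen with knowledge of $L$, the dimension and the Slater margin. The theorem does not cover weights tuned to the particular matrix $D$.

## IV. ILLUSTRATIVE EXAMPLES

Both examples are verified analytically.

*Example 1:* Apply (10) to (11). Let $E=\{u\mid u_1+u_2=0\}$ and $Q=\mathrm{diag}(0,0,1)$. Small deviations from the equilibrium that lie in $E$ obey a linear equation with matrix $Q(2P-I-\alpha\varepsilon\theta PQP)-P$. The trace of this matrix on $E$ is

$$-\frac{2\theta\,[\theta(2+\theta^2)+2\alpha\varepsilon]}{(2+\theta^2)^2}.$$

For $\alpha=1$, $\varepsilon=-1/2$ and $\theta=1/3$, the trace is positive, so (10) is unstable. By Theorem 1(c), network (5)–(6) is globally asymptotically stable for every $\varepsilon$ and every $\theta\ne0$.

*Example 2:* Let $\Omega=\mathcal D=\mathbb R^2$, $g(u)=1-\|u\|^2$ and $F(u)=(u_1-u_1^3/3+u_2,\ -u_1)^T$. The symmetric part of the Jacobian is $\mathrm{diag}(1-u_1^2,0)$. Thus $F$ is monotone on the disk $C$, but not on $\Omega$ or $\mathcal D$. Comparing two points on the $u_2$-axis shows that $F$ is neither strictly monotone nor cocoercive, even on $C$.

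A solution satisfies $u^TF(u)\le0$, which forces $u_1=0$. Then (1) forces $u_2=0$. By Theorem 1, the three-neuron network (5)–(6) is globally asymptotically stable at the origin, and an output that starts in the disk never leaves it.

## V. CONCLUSION

Under Assumptions 1)–4), monotonicity on the feasible set suffices for a locally Lipschitz network with $m+n$ neurons. The output converges to an exact solution from every feasible start, and from every start when $C$ is bounded or $F$ is monotone on $\mathcal D$. Exact fixed-weight projection networks are not stable under the same assumptions, however large they are.

The new network pays for this with multiplicative gains, one scalar equation and slow guaranteed rates. When $\mathcal K^*$ contains more than one point, we prove stability of the set and convergence of the output. We do not claim stability of each equilibrium or convergence of the multipliers. The best possible rate remains open, as do infeasible starts outside cases (b) and (c).

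## APPENDIX

The letter $K$ denotes a constant that may grow from line to line.

*Proof of Lemma 1:* We have $\varphi_\delta(a)>0$ exactly when $a>-\delta$, and then

$$(\varphi_\delta(a)-a)(1+\varphi_\delta(a))=\delta.$$

On that region the square root in $\varphi_\delta$ is at least 1, so both partial derivatives of $\varphi_\delta(a)$ lie in $[0,1]$. Hence $\varphi_\delta(a)$ is Lipschitz in $(a,\delta)$.

If a coordinate has two finite bounds, the two arguments of $\varphi_\delta$ in (3) sum to at most $-(h_i-l_i)\le-2\delta$. So at most one of the two multipliers is positive. The two values of $c_j^++\nabla c_j^Tr$ sum to at least $2\delta$. It follows that for every $j>m$,

$$c_j^++\nabla c_j^Tr\ge\frac{\delta}{1+\mu_j},\quad\text{with equality if }\mu_j>0.\tag{12}$$

Let $\hat\Psi$ be expression (4) with the $\mu_j$, $j>m$, treated as free nonnegative variables, also inside $r$. It is convex in these variables, and (12) is its optimality condition. Thus $\Psi=\min\hat\Psi$, with a continuous minimizer. Consequently, $\Psi_\tau$ exists, is continuous, and equals $\partial\hat\Psi/\partial\tau$ at that minimizer.

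At $\tau=0$ we have $\Psi=\frac12\|r\|^2+S+\hat\nu\ge0$. It vanishes exactly when $u\in C$, $\lambda\ge0$, $r=0$ and complementarity holds, which is (2). At $\tau=1$, setting the free multipliers to zero gives $r=-u$, so $\Psi(z,1)\le-1/2$. Hence a root in $(0,1)$ exists for each $z\notin\mathcal K^*$.

At any root in $(0,1)$,

$$\tfrac12\|r\|^2+S+\gamma\hat\nu=\tfrac12\tau^2H+B.\tag{13}$$

Differentiation gives

$$-\Psi_\tau=r^Ty+\sum_{j\le m}\lambda_j^+\Big(c_j^+-\frac\delta{1+\mu_j}\Big)+\hat\nu+\frac{3B}\tau+\tau H.$$

By (3) and (12),

$$\gamma r^Ty=\|r\|^2+r^Tu+\sum_{j>m}\mu_j\Big(c_j^+-\frac{\delta}{1+\mu_j}\Big).$$

Substitute this, split $r^Tu=\tau r^Tu+\gamma r^Tu$, and use (13). The result is

$$-\Psi_\tau=\frac1\gamma\Big[\frac{\|r+\tau u\|^2+\tau^2}2+B-\delta\sum_{j=1}^q\frac{\mu_j}{1+\mu_j}\Big]+\frac1\tau\big[\tau r^Tu+\tau^2H+3B\big].\tag{14}$$

The first bracket is nonnegative because $\ln(1+\mu)\ge\mu/(1+\mu)$. For the second, (13) gives $\|r\|^2\le\tau^2H+2B$, so

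$$\tau r^Tu\ge-\tfrac12(\|r\|^2+\tau^2\|u\|^2)\ge-\tau^2H+\tfrac12\tau^2-B.$$

Therefore

$$-\Psi_\tau\ge\tau/2\tag{15}$$

at every root in $(0,1)$, and the root is unique.

If $z\in\mathcal K^*$, take the free multipliers to be $\gamma$ times their values at $\tau=0$. This gives $r=-\tau u$ and $\Psi(z,\tau)\le-\tau^2/2$. Thus, for every $z$, the function $\Psi(z,\cdot)$ is positive below $\tau(z)$ and negative above it. Continuity of $\Psi$ now implies continuity of $\tau(\cdot)$. ∎

We prove Lemma 3 next, since the proof of Lemma 2 uses it.

*Proof of Lemma 3:* On a compact set, $\tau$ is bounded away from 1 and the $\mu_j$ are bounded. Hence $B\le K\tau^3$. All estimates except the last then follow from (13)–(15).

For $j\le m$ we have $b_j\ge-|\pi_j|$ and $\lambda_j^+b_j^+\le K|\pi_j|$. For $j>m$, the number $a_j$ differs from the left side of (12) by at most $\|(I-P)r\|$. In both cases,

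$$a_j\ge\frac\delta{1+\mu_j}-\eta,\qquad \mu_ja_j\le\delta+K\eta.\tag{16}$$

Since $-\sum_j\mu_j\nabla c_j^TPr=S-\sum_j\mu_ja_j$, we obtain

$$a_0\ge\tau\|r\|^2+\tau^2u^Tr+S+\gamma\hat\nu-q\delta-\tau^3/4-K\eta.$$

By (13),

$$S+\gamma\hat\nu\ge\tau(S+\gamma\hat\nu)\ge\tfrac\tau2(\tau^2H-\|r\|^2).$$

Using $(q+1)\delta\le\tau^3/4$, we conclude that

$$a_0\ge\tfrac\tau2(\|r+\tau u\|^2+\tau^2)-q\delta-\tau^3/4-K\eta\ge\delta-K\eta.$$

With (16), this gives $\kappa\ge\delta/K-K\eta$, which proves the last estimate. ∎

*Proof of Lemma 2:* Write the right-hand side of (5) as $\rho\tau R(z,\tau)$. For $z$ in a ball and $\tau\in[0,1]$, both $R$ and $\Psi$ are Lipschitz in $(z,\tau)$. At $\tau=\tau(z)$, Lemma 3 gives

$$|\pi_j|\le\min\{\lambda_j^+,c_j^+\}+|b_j-c_j^+|\le\sqrt{S/\gamma}+K\tau\le K\tau.$$

Hence $\|R\|\le K\tau$.

By (15), near a point outside $\mathcal K^*$ the function $\tau(\cdot)$ is Lipschitz with constant $K/\tau$. There, $z\mapsto\tau R$ has local Lipschitz constant at most

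$$(K/\tau)K\tau+\tau K(1+K/\tau),$$

which is uniformly bounded on the ball. The map $\tau R$ is continuous and vanishes on the closed set $\mathcal K^*$. Splitting a segment at its first and last points in $\mathcal K^*$, if it has any, shows that the map is Lipschitz on the ball.

Points of $\mathcal K^*$ are equilibria because $\tau=0$ there. At an equilibrium with $\tau>0$, (7) gives $(I-P)r=0$ and $\pi+\lambda^-=0$. Since $\pi_j\ge0$ whenever $\lambda_j<0$, it follows that $\eta=0$. Lemma 3 then gives $\kappa>0$, so $Pr=0$. Hence $r=0$ and $a_j=c_j^+>0$ for all $j\ge1$. In particular $\hat\nu=0$.

By (12) and $\pi=0$, we now have $\mu_jc_j^+=\delta\mu_j/(1+\mu_j)$ for every $j$. Thus $S\le B$, which contradicts (13). ∎

*Proof of Lemma 4:* By uniqueness of solutions, a nonconstant trajectory has $\tau>0$ throughout. From (7),

$$\dot c_j=\rho\tau\kappa(a_j-c_j^+)\ge\rho\tau\kappa(\kappa-c_j^+).$$

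Thus $\dot c_j\ge\rho\tau\kappa^2$ whenever $c_j\le0$. This shows that $c_j^-$ is nonincreasing and proves (9).

The functions $\tau$, $F(u)$, $g'(u)$, $c_j^\pm$ and $\lambda^\pm$ are locally Lipschitz in $t$. Fix a time at which all are differentiable, and freeze the free multipliers at their values at that time. Along the trajectory, $\hat\Psi\ge\Psi=0$, with equality at the chosen time. So the derivative of $\hat\Psi$ vanishes there. Hence $-\Psi_\tau\dot\tau$ is the sum of the contributions of $w$, $\lambda$ and $u$. We compute them from

$$r=-\tau u-\gamma w-\gamma P[F(u)-g'(u)\lambda^+]+\sum_{j>m}\mu_j\nabla c_j.\tag{17}$$

The contribution of $w$ is $-\rho\tau\gamma\|(I-P)r\|^2$.

If $\lambda_j>0$, its contribution is $\rho\tau\gamma b_j\pi_j\le-\rho\tau\gamma\pi_j^2$. If $\lambda_j<0$, it is $-\rho\tau\gamma(|\pi_j|+\lambda_j^-)$. If $\lambda_j=0$, differentiability of $\lambda_j^+$ forces $\dot\lambda_j=0$, so $\pi_j=0$ and the contribution is zero.

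Since $c_j^+=c_j+c_j^-$, we have $\frac d{dt}c_j^+\le\dot c_j$. Also $\dot\nu\le0$. By the definition of $a_0$, the contribution of $u$ is therefore at most

$$\rho\tau\kappa\Big[-a_0+\gamma\hat\nu-\frac{\tau^3}4\Big]-\gamma(Pr)^T\frac{d}{dt}F(u)+\sum_{j\le m}\mu_j(Pr)^T\frac d{dt}\nabla g_j(u).$$

If $\kappa=0$, then $\dot u=0$ and the whole expression vanishes. Otherwise $\dot u$ is a positive multiple of $Pr$, and the last sum is nonpositive by concavity.

If $u(t)\in C$, the output remains in $C$, so the term containing $F$ is nonpositive by monotonicity on $C$. If $u(t)\notin C$, that term is at most $\rho\tau\kappa\gamma L\|r\|^2$.

Finally, $\kappa a_0\ge\kappa^2$. Because $\kappa\le1$, the part $\sum_j\lambda_j^-$ of $\hat\nu$ is absorbed by the contribution of $\lambda$. Adding the three contributions proves (8). ∎

*Proof of Theorem 1:* Lemma 2 gives a unique maximal trajectory, which we may assume nonconstant. Property 1) is contained in Lemma 4.

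*Step 1: Preliminary bounds.* For $v\in\mathcal D$, the vector $u-v$ is fixed by $P$ and orthogonal to $w$. Thus (17) and concavity give

$$[r+\tau u+\gamma F(u)]^T(u-v)=\sum_{j=1}^q\mu_j\nabla c_j^T(u-v)\le S-\sum_{j=1}^q\mu_jc_j(v).\tag{18}$$

Choose $\sigma>0$ with $c_j(\bar u)\ge\sigma$ for all $j$, and put $M=\sum_j\mu_j$. Note that $B\le\tau^3\ln(1+M)$. Take $v=\bar u$ in (18), bound $\|r\|\|u-\bar u\|$ by $\frac12\|r\|^2+\frac12\|u-\bar u\|^2$, and use (13). This yields

$$\sigma M-\ln(1+M)\le KH+[F(u)^T(\bar u-u)]^+,\tag{19}$$

where $K$ depends only on $\bar u$. Both (18) and (19) also hold on $\mathcal K^*$.

For $u\in\mathcal D$, concavity shows that $\hat u=(\sigma u+\nu\bar u)/(\sigma+\nu)$ lies in $C$, where $\nu=\nu(u)$. Moreover,

$$u-\hat u=\frac\nu\sigma(\hat u-\bar u)=\frac{\nu}{\sigma+\nu}(u-\bar u).\tag{20}$$

*Step 2: The output is bounded.* In case (c), this follows from (20) and $\nu(u(t))\le\nu(u^0)$.

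In cases (a) and (b), $F$ is monotone on a set containing both $C$ and the output trajectory. Hence $F(u)^T(\bar u-u)\le F(\bar u)^T(\bar u-u)$. Then (19) gives $M\le KH$, so $B\le K\tau^3(1+\|u\|)$.

Fix a point of $\mathcal K^*$ with output $u^*$, and let $\Lambda\ge1$ bound its multipliers. Monotonicity, and (18) at that point with $v=u$, give

$$F(u)^T(u-u^*)\ge F(u^*)^T(u-u^*)\ge-\Lambda\nu(u).$$

Now (18) along the trajectory gives

$$r^T(u-u^*)\le-\tau u^T(u-u^*)+S+\Lambda\gamma\nu.$$

If $\tau\le1/\Lambda$, then (13) gives $S+\Lambda\gamma\nu\le\tau H/2+\Lambda B$. If $\tau>1/\Lambda$, then $S+\Lambda\gamma\nu\le\tau H/2+B+\tau\Lambda^2\nu(u^0)$. In both cases,

$$\frac d{dt}\frac{\|u-u^*\|^2}2=\rho\tau\kappa\,r^T(u-u^*)\le\rho\tau^2\kappa\Big[-\frac{\|u\|^2}2+K(1+\|u\|)\Big].$$

The right side is nonpositive for large $\|u\|$, so the output is bounded.

*Step 3: The state is bounded.* Since $u$ is bounded, (19) bounds $M$. Then (13) bounds $r$ and $\gamma\hat\nu$, and (17) bounds $\gamma w$. Thus $\gamma w$, $\gamma\lambda$ and $\ell$ are bounded, using one Lipschitz constant $L$ on the output trajectory.

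By (8) and (15), $\dot\tau\le0$ whenever $\gamma\ell\le\tau^3/4$. This holds for all $\tau$ sufficiently close to 1, so $\sup_t\tau(t)<1$. Therefore $w$ and $\lambda$ are bounded. The trajectory is thus defined on $[0,\infty)$ and lies in a compact set, where Lemma 3 applies.

*Step 4: Decay of $\tau$.* By Lemma 3, the first three terms in the bracket of (8) sum to at least $\tau^6/K$, and $\ell\le K\tau^2$. The two bounds on $-\Psi_\tau$ now give, almost everywhere,

$$\dot\tau\le\begin{cases}-\rho\tau^6/K,& u\in C,\\ -\rho\tau^6/K+K\rho\kappa\tau^2,& u\notin C.\end{cases}\tag{21}$$

If the output is ever feasible, the first line gives $\tau=O(t^{-1/5})$.

In general, multiply (21) by $4\tau^3$ and apply Young's inequality to $\kappa\tau^5=(\tau\kappa^2)^{1/2}\tau^{9/2}$. By (9), for a sufficiently large constant $K_1$, the function

$$W=\tau^4+K_1\nu(u)$$

satisfies

$$\dot W\le-\rho\tau^9/K.\tag{22}$$

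Since $W\le K\tau^2$, we have $\dot W\le-\rho W^{9/2}/K$. Hence $W=O(t^{-2/7})$ and $\tau=O(t^{-1/14})$. By continuity of $\tau(\cdot)$, every limit point of $z(t)$ lies in $\mathcal K^*$. The two estimates in property 3) follow from Lemma 3 and (18).

*Step 5: The output converges.* Since $F$ is continuous and monotone on $C$, the set $C^*$ is closed and convex [2]. Let $u^\dagger$ be its point of least norm.

Monotonicity on $C$ gives $F(\hat u)^T(\hat u-u^\dagger)\ge0$. By (20), local Lipschitz continuity and Lemma 3,

$$F(u)^T(u-u^\dagger)\ge-K\nu\ge-K\tau^2.$$

Put $V=\frac12\|u-u^\dagger\|^2$ and $\beta=\rho\tau^2\kappa$. From (18),

$$\dot V\le\beta\big[-2V-(u^\dagger)^T(u-u^\dagger)+K\tau\big].$$

Every limit point $v$ of the output lies in $C^*$ and therefore satisfies $(u^\dagger)^T(v-u^\dagger)\ge0$. So the sum of the last two terms in the bracket has nonpositive upper limit.

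If $\int_0^\infty\beta\,dt=\infty$, Gronwall's inequality gives $V\to0$. Otherwise $\|\dot u\|\le K\beta$ is integrable, and $u(t)$ again converges. In both cases the limit lies in $C^*$.

*Step 6: Stability.* If $C^*$ is bounded, (19) and (17) show that the closed set $\mathcal K^*$ is bounded. On a compact neighborhood of $\mathcal K^*$, the constants in Step 4 can be chosen uniformly. There $W$ is continuous, vanishes exactly on $\mathcal K^*$, and is nonincreasing along trajectories by (22). Hence $\mathcal K^*$ is stable. Under (b) or (c), it attracts every trajectory by property 2). ∎

*Proof of Theorem 2:* Take $|\varepsilon|=L/2$, with its sign chosen below. For $0\le\theta\le1$, the mapping in (11) is $L$-Lipschitz.

Let $z^*$ be the equilibrium of $(0,\xi^*)$ for the constant mapping $(1,1,0)^T$. All arguments of $F$ at $z^*$ are zero, so $z^*$ is also an equilibrium for (11).

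*Step 1: A linear subsystem.* Let $E$ and $Q$ be as in Example 1, and let $e_3=(0,0,1)^T$. The plane $E$ is invariant under $P$ and $Q$. On $E$ we have $|u_1|=|u_2|$, so

$$F(u)-F(0)=\varepsilon\theta Qu.$$

Near each point $\alpha_j\xi^*$, the projection $P_\Omega$ coincides with $Q$. Thus small deviations $\zeta\in E^N$ from $z^*$ obey exactly

$$\dot\zeta=A(\theta,\varepsilon\theta)\zeta.$$

Here $A(\theta,\omega)$ is the matrix obtained from the network on $E^N$ by replacing $P_\Omega$ with $Q$ and $F$ with $\omega Q$. It is real analytic in $(\theta,\omega)$. It suffices to find an eigenvalue with positive real part.

The reflection $u_3\mapsto-u_3$ shows that $A(-\theta,\omega)$ is similar to $A(\theta,\omega)$. At $\theta=0$, the directions $(1,-1,0)^T$ and $e_3$ decouple, and

$$A(0,\omega)=\mathrm{diag}(A_1,A_3(\omega)),$$

where $A_1$ does not depend on $\omega$.

*Step 2: The block $A_3$.* Take $\theta=0$ and $F=(1,1,0)^T$. A small vector in $\ker A_3(0)$ gives an equilibrium whose arguments differ from those at $z^*$ only along $e_3$. Its pair is therefore $(\chi e_3,\xi^*)$ for some small $\chi$. By exactness, the kernel vector is determined by $\chi$.

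Conversely, each such pair has an equilibrium. The third coordinates of its difference from $z^*$ form a vector in $\ker A_3(0)$. Hence this kernel is spanned by one vector $\zeta_0$, normalized so that all its arguments of $F$ equal $e_3$.

By this normalization, $f=A_3'(0)\zeta_0$ is the change in the third coordinates of the velocity of the linear network when $e_3$ is added to every value of $F$. Suppose $f$ lay in the range of $A_3(0)$. Then, for small $\chi>0$, the constant mapping $(1,1,\chi)^T$ would have an equilibrium near $z^*$, with arguments of $F$ near zero. But the only solution of that problem is $(0,0,-1)^T$, which contradicts exactness.

So $\psi^Tf\ne0$, where $\psi$ spans the left kernel of $A_3(0)$. The adjugate of $A_3(0)$ is a nonzero multiple of $\zeta_0\psi^T$. Jacobi's formula therefore gives

$$\det A_3(0)=0,\qquad \frac{d}{d\omega}\det A_3(\omega)\Big|_{\omega=0}\ne0.\tag{23}$$

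*Step 3: An unstable eigenvalue.* Fix a closed disk about zero that contains no other eigenvalue of $A(0,0)$. For $(\theta,\omega)$ near zero, form the monic polynomial whose roots are the eigenvalues of $A(\theta,\omega)$ in this disk, counted with multiplicity. Its coefficients are real analytic and even in $\theta$. Except for the leading one, they vanish at $(0,0)$.

At $\theta=0$, this polynomial is a fixed power of the variable times the corresponding polynomial for $A_3(\omega)$. The constant term of the latter is $\det A_3(\omega)$ times a nonvanishing analytic factor. By (23), some nonleading coefficient $\Gamma(\theta,\omega)$ therefore has $\Gamma_\omega(0,0)\ne0$. Since $\Gamma$ is even in $\theta$,

$$\Gamma(\theta,\varepsilon\theta)=\varepsilon\theta\,\Gamma_\omega(0,0)+O(\theta^2).$$

Choose the sign of $\varepsilon$, and then a small $\theta>0$, so that this coefficient is negative. A real monic polynomial with all roots in the closed left half-plane has nonnegative coefficients. Hence $A(\theta,\varepsilon\theta)$ has an eigenvalue with positive real part, and $z^*$ is unstable. ∎
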